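# Auditability of Informative Certificate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive classification, a prover selects a feature of a datapoint as a certificate, and a verifier decides the class from it. Completeness and soundness imply that the certificates are informative if the Asymmetric Feature Correlation (AFC) of the dataset is small. Since the AFC cannot be measured, it has been conjectured to be computationally hard to exploit. We observe that it can be exploited in linear time even when all pixels are independent. We then determine when informativeness can be established from samples without any assumption on the distribution.

For deterministic provers, the answer is a forbidden subgraph that we call a star. We prove a precision bound in which the size of the largest star replaces the AFC. This size depends on the agents and not on the data distribution. Our main theorem is the converse: if any audit can confirm high precision from $n$ samples, then the certificates that are too rare to count admit a complete and sound verifier, with stars of size $\mathcal O(n)$. This holds for every prover and every dataset individually. One explicit audit is therefore universal up to a polynomial overhead, and up to a constant factor for rare certificates, at a logarithmic loss in the error. For randomised provers we prove a corresponding theorem with weighted verifiers.

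**Keywords:** Formal Interpretability, Merlin-Arthur Classifiers, Auditing, Sample Complexity

## 1 Introduction

An explanation of an automated decision is of use to a regulator only if its quality can be checked. Heuristic feature attributions can be manipulated by the party that provides them [14]. Formal interpretability therefore asks for explanations whose quality an auditor can confirm on test data. In this work we determine when that is possible.

### 1.1 Estimating Precision

The precision of a feature is the probability that a datapoint containing it belongs to the claimed class [13]. High average precision implies high mutual information with the class [17]. The obvious way to estimate it is to count the test points that contain the feature. In high dimensions there usually are none.

Dasgupta, Frost and Moshkovitz [6] analyse counting estimators. Bhattacharjee and von Luxburg [2] show that the worst-case cost of an audit grows inversely with the probability mass of the explanations. Bressan et al. [3] characterise when such conditional averages can be learned, in the worst case over distributions, through parameters related to independence numbers.

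Some explainers escape these lower bounds. Abductive explanations [7] are precise for logical reasons. For explainers that uncover their features sequentially [5, 12], accuracy implies precision, however rare the features are. To our knowledge, there has been no characterisation of which explainers can be audited on a given dataset.

### 1.2 Interactive Classification and the AFC

Building on the game of Chang et al. [4], Wäldchen et al. [17] let a prover, Merlin, send a feature to a verifier, Arthur. The pair is *complete* if Arthur accepts Merlin's features on most in-class datapoints. It is *sound* if most out-class datapoints contain no feature that Arthur accepts. Both properties are visible on a test set.

They do not imply high precision. Suppose that each in-class image shows one letter, while one out-class image shows all letters. Letters then give a complete and sound protocol, although each letter appears equally often in both classes. The precision bound of [17] accounts for this through the AFC, which is assumed to be $\mathcal O(1)$. The AFC is at most the number of features per datapoint, but that number is exponential for pixel subsets.

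It was conjectured in [17] that a large AFC is hard to exploit. Wäldchen [16] proved worst-case hardness and asked about the average case. The underlying question is whether observable quantities can guarantee informative features.

### 1.3 Stars

We call the configuration of the letter example a *star*, and show that it is the only obstruction to an audit.

1. Hardness does not protect simple datasets. On independent pixels, linear-time agents achieve nearly perfect completeness and soundness with precision exactly $1/2$ (Proposition 2.3).
2. Completeness, soundness and the absence of large stars imply high precision on every dataset (Theorem 3.1).
3. For rare certificates these three conditions are also necessary for any audit, including one tailored to the dataset (Theorem 3.3). This yields a universal audit (Corollary 3.5).
4. A deterministic prover with rare certificates of $k$ pixels that is auditable from $n$ samples yields an accurate decision tree of depth $\mathcal O(k^2n)$ (Corollary 3.6).
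5. For randomised provers, weighted verifiers of bounded capacity play the same role (Theorem 3.8).

Our proofs draw on known ideas. Theorem 3.1 follows the derivation of maximal inequalities from covering lemmas [9], with a greedy argument for digraphs known from work on quasikernels [15]. Replacing a distribution by a large sample of itself is standard in distribution-free inference [1]. The main new step is to resample whole stars, drawn from an optimal fractional packing, and to read off a verifier from the dual solution.

## 2 Graph Theoretic Formulation

We use the tripartite graphs of [16]. Our graph contains all *conceivable* datapoints, and the dataset is an unknown weighting of them.

**Definition 2.1 (Universe and Dataset).** A *universe* is a finite graph with vertex set $X_1\cup C\cup X_{-1}$, in which each edge joins a certificate in $C$ to an in-class datapoint in $X_1$ or an out-class datapoint in $X_{-1}$. We write $N(\cdot)$ for neighbourhoods and say that $x$ *contains* $\phi$ if $\phi\in N(x)$. A *dataset* is a pair $D=(P,Q)$ of distributions on $X_1$ and $X_{-1}$.

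In the *pixel universe*, $X_1$ and $X_{-1}$ are two copies of $\Sigma^d$ and the certificates are partial assignments. If the class is given by a known function $f$, one can instead take $X_l=f^{-1}(l)$.

We give the two classes equal weight. Let $p(\phi)$ and $q(\phi)$ be the probabilities that a sample from $P$, respectively $Q$, contains $\phi$. The *precision* of $\phi$ is
$$\mathrm{Pr}(\phi)=\frac{p(\phi)}{p(\phi)+q(\phi)}.$$

**Definition 2.2 (Prover and Verifier).** A *prover* is a map $M:X_1\to C$ with $M(x)\in N(x)$. A *verifier* is a set $A\subseteq C$ of accepted certificates. The completeness and soundness errors are
$$\epsilon_c=P(\{x:M(x)\notin A\}),\qquad \epsilon_s=Q(\{y:N(y)\cap A\neq\emptyset\}).$$

The quantity to be bounded is one minus the average precision,
$$\mathrm{err}_D(M)=\mathbb E_{x\sim P}\big[1-\mathrm{Pr}(M(x))\big].$$

### 2.1 Deception on Independent Pixels

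For $0<\gamma<1$, let $D_\gamma$ be the dataset on $\{0,1\}^d$ in which pixels are independent given the class. A pixel equals $1$ with probability $a=(1+\gamma)/2$ in the class and with probability $b=(1-\gamma)/2$ outside it.

**Proposition 2.3.** *Fix $\gamma$. For infinitely many $d$, there are a linear-time prover and verifier on $D_\gamma$, using certificates of $\mathcal O(\log d)$ pixels, such that $\epsilon_c,\epsilon_s\le d^{-\Omega(1)}$ and every certificate sent has precision exactly $1/2$.*

*Proof.* Arrange $d=m\ell$ pixels in $m=\lceil(ab)^{-\ell/2}\rceil$ rows of length $\ell$, so that $\ell=\Theta(\log d)$. Arthur accepts the certificates that consist of a row of ones and $\ell$ zeros elsewhere. Merlin sends such a certificate if there is one, and the empty certificate otherwise. Every certificate sent has $p=q$.

Merlin succeeds if some row consists of ones and every column contains a zero. Hence
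$$\epsilon_c\le e^{-(a/b)^{\ell/2}}+\ell a^m,\qquad \epsilon_s\le mb^\ell\le 2(b/a)^{\ell/2}.\qquad\square$$

This is consistent with the worst-case hardness in [16]. But these are population errors, so neither computation nor generalisation prevents deception on $D_\gamma$.

### 2.2 Audits and Stars

**Definition 2.4 (Audit).** An *$(n,\delta)$-audit* for $M$ is a randomised test that receives $n$ independent samples from each class. On every dataset $D'$ with $\mathrm{err}_{D'}(M)>\delta$, it must accept with probability at most $1/3$. We call $M$ *$(n,\delta)$-auditable on $D$* if some such audit accepts on $D$ with probability at least $2/3$.

Auditability on $D$ implies $\mathrm{err}_D(M)\le\delta$. The audit has unlimited computing power and may be designed with full knowledge of $M$ and $D$. The definition thus covers interaction with an untrusted vendor, since the vendor's honest strategy for $D$ can be built into the test. Throughout, we assume $\delta\le 1/2$ and $n\ge 1/\delta$.

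**Definition 2.5 (Star).** Given $M$, a *star* with centre $y\in X_{-1}$ is a set $I\subseteq X_1$ of *leaves* such that

- $y$ contains $M(x)$ for all $x\in I$, and
- $x'$ does not contain $M(x)$ for any distinct $x,x'\in I$.

For $S\subseteq X_1$, let $\sigma_S(y)$ be the largest size of a star $I\subseteq S$ with centre $y$. The *star number* of $S$ is $K(S)=\max_y\sigma_S(y)$.

Subsets of stars are stars, including the empty set. Given $M$ and $S$, the star number does not depend on the dataset. It can often be bounded by inspection:

- For abductive explanations of $f$, with $X_{-1}=f^{-1}(-1)$, we have $K=0$.
- If Merlin shows the path of a decision tree, then $K\le1$.
- If he shows a patch at one of $m$ positions, then $K\le m$.
- If he shows a Euclidean ball around $x\in\mathbb R^r$, then any two leaves subtend an angle above $60^\circ$ at the centre. So $K\le 3^r$, although a datapoint may lie in arbitrarily many of his balls.

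## 3 Auditability Bounds

### 3.1 A Precision Bound without the AFC

Let $\psi(\epsilon)=2\epsilon\ln(1+\frac1{2\epsilon})$ and $\psi(0)=0$. This function is increasing.

**Theorem 3.1.** *For every dataset, every prover $M$ and every $S\subseteq X_1$,*
$$\sum_{x\in S}P(x)\big(1-\mathrm{Pr}(M(x))\big)\le\psi(\mathbb E_Q\sigma_S).$$
*In particular, for every verifier $A$ and $S=M^{-1}(A)$,*
$$\mathrm{err}_D(M)\le\epsilon_c+\psi\big(K(S)\,\epsilon_s\big).$$

*Proof.* Put $\epsilon=\mathbb E_Q\sigma_S$. For $\lambda>0$, let
$$B=\{x\in S: P(x)>0,\ q(M(x))\ge\lambda\, p(M(x))\}.$$
Draw an arc $x\to x'$ whenever $x'$ contains $M(x)$. Every vertex has a loop.

For nonempty $U\subseteq B$, let $\mathrm{out}(x)$ and $\mathrm{in}(x)$ denote the out- and in-neighbourhoods within $U$. Summing $P(x)P(x')$ over the arcs in two ways gives
$$\sum_{x\in U}P(x)P(\mathrm{in}(x))=\sum_{x\in U}P(x)P(\mathrm{out}(x)).$$
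So some $x\in U$ has $P(\mathrm{in}(x))\le P(\mathrm{out}(x))\le p(M(x))$.

Starting with $U=B$, select such an $x$, delete $\mathrm{in}(x)\cup\mathrm{out}(x)$, and repeat until $U$ is empty. Let $J$ be the set of selected points. No arc joins distinct points of $J$. For every $y$, the points of $J$ whose certificates $y$ contains therefore form a star. Thus
$$P(B)\le2\sum_{x\in J}p(M(x))\le\frac2\lambda\sum_{x\in J}q(M(x))\le\frac{2\epsilon}\lambda .$$

The condition $1-\mathrm{Pr}(\phi)\ge u$ is equivalent to $q(\phi)\ge\frac u{1-u}p(\phi)$. The sum in the theorem is therefore at most
$$\int_0^1\min\Big\{1,\frac{2\epsilon(1-u)}u\Big\}\,du=\psi(\epsilon).$$
For the second claim, note that $\sigma_S(y)=0$ unless $y$ contains an accepted certificate. $\square$

The logarithm is necessary. Let $P$ be uniform on $\{1,\dots,m\}$, let $M(i)=\phi_i$, and let $x$ contain $\phi_i$ exactly when $x\le i$. Let one out-class point of mass $\epsilon$ contain all certificates and the others none. Then $\mathbb E_Q\sigma_{X_1}=\epsilon$, and the error tends to $\epsilon\ln(1+1/\epsilon)$ as $m\to\infty$.

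To turn the bound into an audit we use a *mean test at level $\beta$*. A variable $Z\in[0,B]$ has variance at most $B\,\mathbb EZ$. By Chebyshev's inequality, comparing the average of $\mathcal O(1+B/\beta)$ copies with $3\beta/2$ distinguishes $\mathbb EZ\le\beta$ from $\mathbb EZ\ge2\beta$ with error probability at most $1/10$.

**Definition 3.2 (Star Audit).** Given $S\subseteq X_1$, an integer $m\ge0$ and $\beta>0$, accept if both of the following variables pass the mean test at level $\beta$.

- **Stars.** Draw $y\sim Q$ and let $Z_1=\sigma_S(y)$.
- **Counting.** Draw $x\sim P$. If $x\in S$, let $Z_2=0$. Otherwise draw $m$ points from $(P+Q)/2$. Let $Z_2=0$ if one of them contains $M(x)$ and the first such point is in-class, and let $Z_2=1$ otherwise.

For $x\notin S$ and $\phi=M(x)$, we have
$$1-\mathrm{Pr}(\phi)\le\mathbb E[Z_2\mid x]\le1-\mathrm{Pr}(\phi)+e^{-mp(\phi)/2}.\tag{1}$$
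By Theorem 3.1, $\mathrm{err}(M)\le\mathbb EZ_2+\psi(\mathbb EZ_1)$ on every dataset. The star audit is therefore a valid audit for the error $2\beta+\psi(2\beta)$. This holds for every $S$ fixed in advance, so the vendor may choose $S$.

### 3.2 Stars Are the Only Obstruction

Given $n$ and $D$, we call $\phi$ *rare* if $p(\phi)\le\theta:=(200n)^{-3}$. Let $\rho$ be the probability under $P$ that Merlin sends a certificate that is not rare.

**Theorem 3.3.** *Let $M$ be $(n,\delta)$-auditable on $D=(P,Q)$, and let $T=\{x:M(x)\text{ is rare}\}$. Then there is a set $S\subseteq T$ with*
$$P(T\setminus S)+\mathbb E_Q\sigma_S+\frac{K(S)}{10n}\le15\delta .$$
*In particular, $K(S)\le150\,\delta n$, and the verifier $A=M(S)$ has $\epsilon_c+\epsilon_s\le15\delta+\rho$.*

We first show that an audit cannot tell $D$ from a dataset assembled from many independent pieces with the right mean. The two classes may be correlated arbitrarily within a piece. The lemma also applies to the randomised provers of Section 3.4.

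**Lemma 3.4.** *Let $M$ be $(n,\delta)$-auditable on $(P,Q)$. Let $(\nu_j,\tau_j)$, $j=1,\dots,L$, be independent and identically distributed pairs such that*

- *$\nu_j$ is a nonzero measure on $X_1$ of total mass at most $B$, with $\mathbb E\nu_j=P$;*
- *$\tau_j$ is a distribution on $X_{-1}$, and $\mathbb E\tau_j$ is within total variation distance $1/(10n)$ of $Q$.*

*Put $\hat P=\frac1L\sum_j\nu_j$, $Z=\hat P(X_1)$, $P'=\hat P/Z$ and $Q'=\frac1L\sum_j\tau_j$. If $L\ge1000n^2B$, then $\mathrm{err}_{(P',Q')}(M)\le\delta$ with probability at least $1/4$.*

*Proof.* For nonnegative measures $\nu,\tau$, let $\mathrm{acc}(\nu,\tau)$ be the integral of the audit's acceptance probability against $\nu^n\times\tau^n$.

Expand $\mathrm{acc}(\hat P,Q')$ as an average over $2n$-tuples of indices. All terms are nonnegative. A term with distinct indices has expectation $\mathrm{acc}(P,\mathbb E\tau_1)\ge\frac23-\frac1{10}$. Since $B\ge1$, such terms make up a fraction of at least $1-2n^2/L\ge0.998$. Hence $\mathbb E\,\mathrm{acc}(\hat P,Q')\ge0.56$.

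Expand $Z^{2n}$ in the same way. The masses at the first occurrences of indices are independent with mean $1$, and each repetition contributes a factor of at most $B$. The $(i+1)$-th index is a repetition with conditional probability at most $i/L$. Therefore
$$\mathbb EZ^{2n}\le\prod_{i<2n}\Big(1+\frac{iB}L\Big)\le e^{0.002}.$$
As $\mathbb EZ^n\ge1$ by Jensen's inequality, we obtain $\mathbb E|Z^n-1|\le(e^{0.002}-1)^{1/2}<0.05$.

Finally,
$$\mathrm{acc}(\hat P,Q')=Z^n\,\mathrm{acc}(P',Q')\le\mathrm{acc}(P',Q')+|Z^n-1|,$$
so $\mathbb E\,\mathrm{acc}(P',Q')\ge1/2$. Datasets with error above $\delta$ are accepted with probability at most $1/3$. The remaining datasets must therefore occur with probability at least $1/4$. $\square$

*Proof of Theorem 3.3.* If $15\delta\ge1$, take $S=\emptyset$. Assume otherwise, and put $H=10n$ and $\eta=1/H$.

**Packing stars.** Consider the following linear program. It has a variable $\pi(y,I)\ge0$ for each star $I\subseteq T$ with centre $y$ and $|I|\le H$, and a variable $r(y)\ge0$ for each $y\in X_{-1}$.
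$$
\begin{aligned}
V=\max\ &\textstyle\sum_{(y,I)}|I|\,\pi(y,I)\\
\text{s.t. }&\textstyle\sum_{(y,I):\,x\in I}\pi(y,I)\le P(x)&&(x\in T),\\
&\textstyle\sum_I\pi(y,I)\le Q(y)+r(y)&&(y\in X_{-1}),\\
&\textstyle\sum_y r(y)\le\eta .
\end{aligned}
$$
Here $r$ represents out-class mass that is too small for the audit to notice. We show that $V\le7.5\delta$, and then obtain $S$ from the dual.

Take an optimal solution. By increasing $r$ and adding empty stars, we may assume equality in the last two lines. Then $\pi/(1+\eta)$ is a probability distribution on stars. Its centre has distribution $(Q+r)/(1+\eta)$, which is within distance $\eta$ of $Q$.

Let $P_1(x)$ be the probability that $x$ is a leaf of this random star. Then $P_1\le P$, and the total mass of $P_1$ is
$$v=\mathbb E|I|=V/(1+\eta)<1.$$
Suppose for a contradiction that $v>6.5\delta$.

**A dataset made of stars.** Let $L=11000n^3$. Independently draw $L$ stars $(y_j,I_j)$ and $L$ filler points $x_j\sim(P-P_1)/(1-v)$. Writing $\mathbf 1_x$ for a unit point mass, set
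$$\nu_j=\sum_{x\in I_j}\mathbf 1_x+(1-v)\mathbf 1_{x_j},\qquad\tau_j=\mathbf 1_{y_j}.$$
These pairs satisfy the hypotheses of Lemma 3.4 with $B=11n$.

Consider a leaf $x$ of the $j$-th star, and let $\phi=M(x)$. This leaf contributes $1/L$ to the $\hat P$-mass of the points containing $\phi$. The other leaves of its star contribute nothing. Conditionally on the $j$-th star, the other stars and all fillers contribute at most $p(\phi)\le\theta$ in expectation.

Call the leaf *clean* if this last contribution is at most $1/L$. By Markov's inequality, a leaf fails to be clean with conditional probability at most $L\theta<0.002$.

Let $LW$ be the number of leaves and $LW'$ the number that are not clean, both counted with multiplicity. Then
$$\mathbb EW=v,\qquad\operatorname{Var}W\le Hv/L,\qquad\mathbb EW'\le0.002\,v.$$
Since $v>6.5/n$, the inequalities of Chebyshev and Markov give
$$\mathbb P\big(|W-v|>v/4\big)\le\frac{16H}{vL}<0.003,\qquad\mathbb P(W'>v/4)\le0.008 .$$
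So with probability above $0.98$ there are at least $vL/2$ clean leaves, and $Z=W+1-v\le5/4$.

A clean leaf carries mass $1/(LZ)$ in $P'$. Its certificate has $p'\le2/(LZ)$, and the centre of its star ensures $q'\ge1/L$. The leaf thus contributes at least
$$\frac1{LZ}\cdot\frac Z{2+Z}=\frac1{L(2+Z)}$$
to the error. Hence $\mathrm{err}_{(P',Q')}(M)\ge v/6.5>\delta$ with probability above $0.98$. This contradicts Lemma 3.4. We conclude that $V\le1.1\cdot6.5\delta<7.5\delta$.

**Rounding the dual.** By linear programming duality, there are $b(x)\ge0$ and $0\le s(y)\le t$ with
$$\sum_{x\in T}P(x)b(x)+\mathbb E_Qs+\eta t=V,\qquad\sum_{x\in I}b(x)+s(y)\ge|I|$$
for every star $(y,I)$ in the program. Let $S=\{x\in T:b(x)\le1/2\}$. Then $P(T\setminus S)\le2\sum_{x\in T}P(x)b(x)$.

A star $I\subseteq S$ with centre $y$ and $|I|\le H$ satisfies
$$|I|\le2s(y)\le2t\le2VH<H.$$
So $S$ contains no star of size $H$, and hence no larger one. It follows that $\sigma_S(y)\le2s(y)$ for all $y$, and $K(S)\le2t$. Adding the three estimates gives the bound $2V\le15\delta$.

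For $A=M(S)$, we have $\epsilon_c\le P(T\setminus S)+\rho$. Also $\epsilon_s=Q(\sigma_S\ge1)\le\mathbb E_Q\sigma_S$, because a single point is a star with any centre that contains its certificate. $\square$

The datasets constructed in this proof have only $\mathcal O(n^4)$ points. The conclusion therefore holds even for audits that need only be valid on datasets given by lists of this size.

**Corollary 3.5 (Universality).** *If $M$ is $(n,\delta)$-auditable on $D$, then a star audit shows that $M$ is $(n',\mathcal O(\delta\log\frac1\delta))$-auditable on $D$, where*
$$n'=\mathcal O(n)\ \text{ if }\rho\le\delta,\qquad n'=\mathcal O\big(n^3\delta^{-1}\log\tfrac1\delta\big)\ \text{ in general}.$$
*All constants are absolute.*

*Proof.* Use the set $S$ of Theorem 3.3 and $\beta=17\delta$. Then $\mathbb EZ_1\le15\delta$, and the first test needs $\mathcal O(1+K(S)/\delta)=\mathcal O(n)$ samples.

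If $\rho\le\delta$, take $m=0$. Then $\mathbb EZ_2=P(X_1\setminus S)\le16\delta$.

In general, take $m=\lceil2\theta^{-1}\ln(1/\delta)\rceil$. Applying (1) to the points outside $T$ gives
$$\mathbb EZ_2\le P(T\setminus S)+\mathrm{err}_D(M)+\delta\le17\delta.$$
The second test needs $\mathcal O((m+1)/\delta)$ samples. In both cases the audit accepts with probability at least $4/5$. $\square$

For an example, consider images with $t$ rows of $m$ cells. An in-class image has one symbol in each row, at a uniform position and drawn uniformly from an alphabet $\Gamma$. All other cells are blank. The out-class image is blank, and Merlin shows the $t$ symbols. His precision is $1$.

The $m^t$ in-class images contained in a completely filled image form a star. Averaging over filled images gives $K(S)\ge P(S)\,m^t$ for every $S$, while the support of $P$ has star number $m^t$. For fixed small $\delta$ and all sufficiently large $\Gamma$, the optimal audit thus uses $\Theta(m^t)$ samples. Counting would use about $(m|\Gamma|)^t$.

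### 3.3 Decision Trees

Few stars force a sequential structure on pixel certificates.

**Corollary 3.6.** *In the pixel universe, let $M$ use at most $k$ pixels and be $(n,\delta)$-auditable on $D$. Then some decision tree of depth $300k(k+1)n$ has in-class and out-class error rates that sum to at most $16\delta+\rho$.*

*Proof.* Take $S$ from Theorem 3.3 and write $K=K(S)$. If $P(S)=0$, the constant answer "out-class" suffices. Otherwise we build a randomised tree that works in rounds on its input $x$.

Let $\nu$ be $P$ conditioned on $S$ and on the pixel values seen so far. If this is undefined, answer "out-class". Otherwise draw $x'\sim\nu$ and query the pixels of $M(x')$. If $x$ contains $M(x')$, answer "in-class". If not, begin a new round.

Say that two points of $S$ *interact* if one contains the certificate of the other, or if their certificates assign different values to some pixel. Pairwise compatible partial assignments have a common extension. A set of pairwise non-interacting points is therefore a star.

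The Motzkin–Straus theorem [10] states that, in a graph with independence number at most $K$, two independent samples from any vertex distribution are equal or adjacent with probability at least $1/K$.

Let $x\sim P(\cdot\mid S)$. Given the previous rounds, $x$ and $x'$ are independent samples from $\nu$, so they interact with probability at least $1/K$. By symmetry, with probability at least $1/(2K)$ either $x$ contains $M(x')$ or the two certificates conflict.

The first event ends the process. The second reveals a new pixel of $M(x)$, since $x$ and $x'$ agree on the pixels already seen, and so it occurs at most $k$ times. The expected number of queries is thus at most $2k(k+1)K\le300k(k+1)\delta n$.

Stop after $300k(k+1)n$ queries and answer "out-class". By Markov's inequality, the in-class error is at most $P(X_1\setminus S)+\delta$. The out-class error is at most $Q(\sigma_S\ge1)$. The sum is at most $16\delta+\rho$, and some fixing of the randomness attains this bound. $\square$

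### 3.4 Randomised Provers

A *randomised prover* sends $\phi\in N(x)$ with probability $M(\phi\mid x)$ and abstains, written $\bot$, with the remaining probability. An abstention counts as precision $0$. With $\mu(\phi)=\mathbb E_PM(\phi\mid x)$, we set
$$\mathrm{err}_D(M)=\mu(\bot)+\sum_\phi\mu(\phi)\big(1-\mathrm{Pr}(\phi)\big).$$
Audits and $\rho$ are defined as before.

**Definition 3.7 (Weighted Verifier).** A *weighted verifier* is a map $w:C\to[0,1]$. Its *score* on a datapoint is $h_w(x)=\sum_{\phi\in N(x)}w(\phi)$. Its errors and its *capacity* are
$$\epsilon_c(w)=\mathbb E_P(1-h_w)_+,\qquad\epsilon_s(w)=\mathbb E_Qh_w,\qquad\mathrm{cap}(w)=\max_{y\in X_{-1}}h_w(y).$$
Its prover $M_w$ sends $\phi\in N(x)$ with probability $w(\phi)/\max\{1,h_w(x)\}$.

Wherever the score is at most $1$, the probability of sending a certificate depends only on that certificate. This is the no-leakage condition of Oosterhuis, Lyu and Anand [12]. The next theorem shows how far it can be relaxed.

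**Theorem 3.8.**

*(a) On every dataset, $\mathrm{err}_D(M_w)\le\epsilon_c(w)+\epsilon_s(w)$. If the right-hand side is at most $\delta$, then $M_w$ is $\big(\mathcal O((\mathrm{cap}(w)+1)/\delta),\,2\delta\big)$-auditable on $D$.*

*(b) If a randomised prover $M$ is $(n,\delta)$-auditable on $D$, then some weighted verifier satisfies*
$$\epsilon_c(w)+\epsilon_s(w)+\frac{\mathrm{cap}(w)}{10n}\le5\delta+2\rho .$$

*Proof.* (a) The prover $M_w$ abstains with probability $\epsilon_c(w)$ and has $\mu(\phi)\le w(\phi)p(\phi)$. Therefore
$$\sum_\phi\mu(\phi)(1-\mathrm{Pr}(\phi))\le\sum_\phi w(\phi)q(\phi)=\epsilon_s(w).$$
For the audit, apply the mean test at level $\delta$ to $(1-h_w(x))_++h_w(y)$, with $x\sim P$ and $y\sim Q$.

(b) Let $\eta=1/(10n)$. For $g:X_1\to[0,1]$ and a distribution $R$ on $X_{-1}$, put $Q'=(Q+\eta R)/(1+\eta)$ and
$$\Phi(w;g,R)=\mathbb E_P[g\,(1-h_w)]+\mathbb E_{Q'}h_w .$$
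This function is affine in $w$ and affine in the pair $(g,R)$. Its maximum over $(g,R)$ is
$$\epsilon_c(w)+\frac{\epsilon_s(w)+\eta\,\mathrm{cap}(w)}{1+\eta}.$$
By the minimax theorem [11] and $\eta\le0.1$, it suffices to find, for each $(g,R)$, some $w$ with $\Phi\le4\delta+\rho$.

Fix $(g,R)$. Let $\mu_g$ and $p_g$ be defined like $\mu$ and $p$, with the measure $gP$ in place of $P$. Let $c=\frac12\mathbb E_Pg\le\frac12$. Apply Lemma 3.4 with $B=1$, $L=1000n^2$, $\tau_j=Q'$ and
$$\nu_j=\tfrac12gP+(1-c)\mathbf 1_{x_j},\qquad x_j\sim\frac{(1-g/2)P}{1-c}.$$

Call a certificate *hit* if some $x_j$ contains it. A rare certificate is hit with probability at most $2L\theta\le\delta/4000$. By Markov's inequality and Lemma 3.4, there is an outcome in which $\mathrm{err}_{(P',Q')}(M)\le\delta$ and the rare certificates that are hit have total $\mu_g$-mass at most $\delta$.

In this outcome $P'\ge gP/2$, and every certificate that is not hit has $p'=p_g/2$. We may ignore certificates with $p_g=0$, since $\mu_g\le p_g$. Using
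$$\frac{q'}{p_g/2+q'}\ge\frac23\min\Big\{1,\frac{q'}{p_g}\Big\}$$
for the certificates that are not hit, we obtain
$$\mu_g(\bot)+\sum_{\phi\text{ rare}}\mu_g(\phi)\min\Big\{1,\frac{q'(\phi)}{p_g(\phi)}\Big\}\le3\delta+\delta=4\delta.\tag{2}$$

Set $w(\phi)=\mu_g(\phi)/p_g(\phi)$ if $\phi$ is rare and $q'(\phi)<p_g(\phi)$, and $w(\phi)=0$ otherwise. Then
$$\Phi(w;g,R)=\mu_g(\bot)+\sum_\phi\big[\mu_g(\phi)-w(\phi)p_g(\phi)+w(\phi)q'(\phi)\big].$$
This equals the left-hand side of (2) plus the $\mu_g$-mass of the certificates that are not rare. It is therefore at most $4\delta+\rho$. $\square$

Lower bounds against all provers and all audits now reduce to lower bounds on capacity. We return to $D_\gamma$. For large $d$, showing $\lceil3/\gamma\rceil$ ones gives average precision above $0.99$. Certificates this short require exponentially many samples to audit.

**Corollary 3.9.** *Let $\gamma\le1/4$ and $1/\gamma\le k\le1/(4\gamma^2)$. If a randomised prover that uses at most $k$ pixels is $(n,0.01)$-auditable on $D_\gamma$, then*
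$$n\ge\frac1{200}\exp\Big(\frac1{20k\gamma^2}\Big).$$

*Proof.* A certificate with at most $1/(3\gamma)$ pixels has $q/p\ge(\frac{1-\gamma}{1+\gamma})^{1/(3\gamma)}\ge\frac12$. Its precision is at most $2/3$, so such certificates are sent with probability at most $0.03$.

Longer certificates have $p\le(5/8)^{1/(3\gamma)}$. If this bound exceeds $\theta$, then $200n\ge e^{1/(20\gamma)}$, and the claim follows from $k\gamma\ge1$.

Otherwise $\rho\le0.03$. Theorem 3.8 then gives $w$ with $\epsilon_c(w),\epsilon_s(w)\le0.11$ and $\mathrm{cap}(w)\le1.1n$. Here we apply the theorem in the universe whose certificates have at most $k$ pixels.

Let $u(t)$ be the mean of $h_w$ when the pixels independently equal $1$ with probability $(1+t)/2$. Then $u(\gamma)\ge0.89$ and $u(-\gamma)\le0.11$, so $u(\gamma)/u(-\gamma)\ge e^2$.

The function $u$ is a nonnegative combination of terms $(1+t)^i(1-t)^j$ with $i+j\le k$. On $[-\frac12,\frac12]$, each term becomes log-convex after multiplication by $e^{2kt^2}$. Hence $\ln u(t)+2kt^2$ is convex there. Its secant from $-\gamma$ to $\gamma$ has slope at least $1/\gamma$. At $t=1/(4k\gamma)\in[\gamma,\frac12]$ we get
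$$\ln(1.1n)\ge\ln u(t)\ge\ln0.89+\frac{t-\gamma}\gamma-2kt^2=\ln0.89-1+\frac1{8k\gamma^2}.\qquad\square$$

An audit with $\mathrm{poly}(1/\gamma)$ samples thus requires certificates of $\Omega(\gamma^{-2}/\log\frac1\gamma)$ pixels. On the other hand, a fixed set of $\mathcal O(\gamma^{-2})$ pixels can be audited with $\mathcal O(1)$ samples, taking $S$ to be the points with a majority of ones on that set. On this dataset, the freedom to select pixels shortens auditable certificates by at most a logarithmic factor.

## 4 Discussion and Outlook

Our results give a justification of interactive classification. Soundness was introduced as one way to prevent collusion between prover and verifier. By Theorem 3.3, every auditable deterministic explainer with rare features is the prover of a complete and sound Merlin-Arthur classifier, whether or not it was designed as one.

They also identify the missing requirement. A regulator should ask for a bound on the star number or on the capacity, and for a test set proportional to that bound. Unlike a bound on the AFC, this is a statement about the submitted model, and it can be enforced by the architecture. For rare certificates, no alternative requirement that is checkable from samples can do substantially better.

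The results have several limits. First, they concern samples rather than running time. A large star is easy to verify once found, but excluding one for an unrestricted neural network may be intractable. The set $S$ and the weights $w$ that we construct need not have short descriptions. It would be valuable to find expressive architectures with a provably small star number.

Second, Corollary 3.5 loses a factor $\log(1/\delta)$ in the error. When certificates are not rare, it also has a cubic overhead in $n$, which we do not claim to be optimal.

Third, Theorem 3.8 replaces the given randomised prover by another one. It characterises what randomised provers can achieve on a dataset, but not which individual randomised provers are auditable.

Finally, precision measures statistical association with one class. It does not show that a certificate causes the decision.

## 5 Conclusion

We have characterised when the informativeness of selected features can be confirmed from samples without distributional assumptions. Computational hardness does not suffice, since the AFC is easy to exploit on independent pixels. For a deterministic prover, frequent certificates can be checked by counting. Rare certificates can be checked, up to the losses stated above, exactly when they admit a complete and sound verifier and form few stars. The largest remaining star determines the size of the test set, and the capacity of a weighted verifier does the same for randomised provers.
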